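# Communication and Computation in Arithmetic Private Oracle Querying

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a user who wants the value of a polynomial of degree $d$ at a private point of $\mathbb F_q^m$ and may ask honest but curious servers for help.

How much of the work must the user keep? We settle this for two non-colluding servers and arithmetic schemes, meaning schemes built from polynomial maps that stay correct and private over every finite commutative $\mathbb F_q$-algebra. For each fixed $d$, the optimal worst-case user time is $\Theta(m^{\lfloor\sqrt d\rfloor})$. The upper bound is a one-round scheme over any finite field, and it improves the exponent $\lceil d/3\rceil$ given by interpolation. The lower bound holds for almost all polynomials, any number of rounds, and deterministic servers of unlimited computing power. It extends to statistical privacy over the field alone when the characteristic is large in terms of the size and degree of the scheme.

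For fixed $N$ servers of which $T<N$ may collude, we show that the exponent for arithmetic schemes lies between $\lfloor d^{1/\lceil N/T\rceil}\rfloor$ and $\mathcal O(d^{1-c})$, where $c>0$ depends only on $T$. For fixed $d\ge4$ and $q>N$, such schemes reach linear user time for all polynomials exactly when $dT<2N$.

## I. Introduction

Codes for secure distributed computation let a user hand a computation to $N$ servers, any $T$ of which may collude, without revealing the input [2], [3]. Jia and Jafar [4] pointed out that a user who holds the input could avoid all communication by working locally. A scheme must therefore be justified by the computation it saves.

D'Oliveira, El Rouayheb, Heinlein and Karpuk [1] took up this point for matrix multiplication and described two extremes. Polynomial codes save time, but they depend on the function having low degree. In private oracle querying, the user privately reads the answer from a table of all function values. This works for every function and every $N>T$, but writing the query takes longer than computing locally.

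We study the ground between these extremes. Let $f$ be a polynomial of fixed degree $d$ in $m$ variables. Its table has $q^m$ entries. Replacing the table by the list of coefficients lowers the user's time to $\Theta(m^d)$, which is still the time needed to evaluate $f$ directly. If $dT<2N$, interpolation from values and gradients gives time $\mathcal O(m)$ [5]. For two servers this covers $d\le3$. Treating the monomials of degree at most $\lceil d/3\rceil$ as new variables then gives $\mathcal O(m^{\lceil d/3\rceil})$ for every $d$. We know of no better arithmetic scheme in the literature.

We show that the correct exponent for arithmetic schemes with two servers is $\lfloor\sqrt d\rfloor$, for every $d$. Table I compares the exponents.

| Degree $d$ | 3 | 4 | 8 | 15 | 24 | 99 |
|---|---|---|---|---|---|---|
| Querying the coefficient list | 3 | 4 | 8 | 15 | 24 | 99 |
| Interpolation [5] | 1 | 2 | 3 | 5 | 8 | 33 |
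| Optimal (Theorem 3) | 1 | 2 | 2 | 3 | 4 | 9 |

*Table I: Exponent of $m$ in the user's time, for arithmetic schemes with two servers.*

### A. Related Work

Hiding an input from several oracles goes back to Beaver and Feigenbaum [6], whose scheme uses $d+1$ servers. Our construction combines two known ideas. One is to expand $f$ in shares of the input and give each term to a server that knows most of its factors [7]. The other is to have a dealer share a product of masks [8]. The new step is to share products recursively, which turns out not to raise the degree seen by either server.

Private oracle querying can also be run with better private information retrieval (PIR). For $M$ records and two servers, Dvir and Gopi [9] obtained communication $2^{\mathcal O(\sqrt{\log M\log\log M})}$; see [10], [11] for more servers. A recent preprint [12, Theorem 22] obtains $2^{\mathcal O((\log\log M)^2)}$. Applied to the table of $f$, this gives $2^{\mathcal O(\log^2(m\log q))}$ bits. That bound grows with $q$ and is superpolynomial in $m$, so ours is smaller for every fixed $d$. It is smaller than ours when $d\gg\log^2m$ and $q$ is moderate. Our lower bounds make no claim about non-arithmetic schemes.

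Our model follows the black-box ring and field models of [13], [14]. The use of derivatives against arithmetic protocols appears in [14]. Other lower bounds restrict the form of the protocol: additive reconstruction in [15], linear sharing and reconstruction in [16], and gate-by-gate evaluation in [17]. We make none of these restrictions. The decomposition in our proof is a tensor version of the degree-restricted strength studied in [18] for branching programs.

### B. Main Contributions

- In Section III we introduce *product sharing*, a one-round scheme for two servers. For fixed $r$ and $k$ it has upload $\mathcal O(m^r)$ and download $\mathcal O(m^k)$, and it evaluates every polynomial of degree less than $(r+1)(k+1)$.

- In Section IV we prove a lower bound for arithmetic schemes with any number of servers and rounds. A small scheme forces the top-degree part of $f$ to have a short decomposition, which almost no polynomial has.

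- In Section V we show that the two bounds meet for two servers. We also find the exact threshold for linear user time when $d\ge 4$ and $q>N$, and obtain an exponent $o(d)$ for all fixed $N>T$. When $N>2T$ and $q\ge 2N$, an exponent $o(d)$ is compatible with download rate $(N-2T)/N$.

These results concern the user's time, and they do not improve the total time for matrix multiplication in [1]. The lower bounds hold for almost all polynomials but do not exhibit an explicit one.

## II. Notation

Throughout, $\mathbb F=\mathbb F_q$, $N>T\ge1$, and $f\in\mathbb F[x_1,\dots,x_m]$ has degree at most $d$. The *user's time* is the number of inputs read, field operations performed, random symbols drawn, and symbols sent or received by the user.

An *arithmetic scheme* is a fixed sequence of *wires*, each carrying one field element. A wire is one of the following:

- an input $x_j$, held by the user;
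- a uniformly random symbol drawn by some party;
- a *gate*, which is a polynomial in earlier wires known to the party that computes it.

Any party may send a wire that it knows to any other party. The servers' gates are arbitrary polynomials. Every wire is thus a polynomial in $z=(x,\rho)$, where $\rho=(\rho_1,\dots,\rho_\ell)$ lists the random symbols. The scheme *computes* $f$ if the user's output wire equals $f(x)$ as a polynomial. Its *size* $s$ is the number of wires.

We treat the user's gates in one of two ways.

- In the *computation model*, each is a constant or the sum, difference or product of two wires. The whole scheme may depend on $f$.
- In the *communication model*, they are arbitrary polynomials. Only the polynomials in the servers' gates may depend on $f$, as when $f$ is an oracle held by the servers.

An arbitrary polynomial gate that is neither sent nor output can be substituted into later gates. So if the servers are deterministic and talk only to the user, as in [1], the size in the computation model is at most the user's time. In the communication model, the size counts only the input, the output, and the random and transmitted symbols.

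A *coalition* is a set $C$ of at most $T$ servers. Its *view* $V_C(z)$ is the list of wires that its members know. A scheme can be run over any finite commutative $\mathbb F$-algebra $A$ by drawing $\rho$ uniformly from $A^\ell$. We call it *secure* if it satisfies at least one of these conditions.

**(S1)** For every such $A$ and every coalition $C$, the distribution of $V_C$ is the same for all inputs $x\in A^m$.

**(S2)** For some $D\ge\max\{d,2\}$, every wire has degree at most $D$ in $z$, and the characteristic of $\mathbb F$ exceeds $2D^{s+1}$. For every coalition, the views on any two inputs in $\mathbb F^m$ have statistical distance at most $1/2$.

A one-round scheme with linear queries, such as a polynomial code, satisfies (S1) whenever it is perfectly private over $\mathbb F$. Indeed, privacy is then an inclusion of column spaces, and this survives extension of scalars. All our constructions satisfy (S1). Our lower bounds hold under either condition.

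## III. Product Sharing

In this section $N=2$ and $T=1$. Each server will answer with a polynomial of low degree, which the user evaluates at $x$.

### A. An Example

Let $f=x_1x_2x_3x_4x_5$, and suppose that the answers must have degree one. The user writes $x_j=a_j+b_j$ with $a_j$ uniform, sends the $a_j$ to Server 1, and sends the $b_j$ to Server 2.

Expand $f$ in these shares. Server 1 can take every term with at most one factor $b_j$, because $b_j=x_j-a_j$. Likewise, Server 2 can take every term with at most one factor $a_j$. Neither can take $a_1a_2b_3b_4b_5$.

The user therefore also shares each product $a_ib_j$ as $a_{ij}+b_{ij}$, with fresh randomness. Then
$$
a_1a_2b_3b_4b_5=a_{13}a_{24}b_5+a_{13}b_{24}b_5+b_{13}a_{24}b_5+b_{13}b_{24}b_5 .
$$
Server 1 takes the first term. Each of the others has at most one factor unknown to Server 2. The key point is that
$$
a_{13}=(x_1-b_1)b_3-b_{13}
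$$
still has degree one in $x$, with coefficients known to Server 2. The same holds for $a_{24}$, so Server 2 takes these three terms. The remaining terms of $f$ are handled symmetrically.

### B. The Scheme

Fix integers $r\ge1$ and $k\ge0$ with $d<(r+1)(k+1)$.

Each $j\in[m]$ is a *label* of weight one. If $\sigma$ and $\tau$ are labels whose weights sum to at most $r$, then the ordered pair $(\sigma,\tau)$ is a label with that sum as its weight. A label of weight $u$ is a binary tree with $u$ leaves marked by elements of $[m]$. There are at most $4^{u-1}m^u$ of these, and so at most $(4m)^r$ labels in all.

Going through the labels in order of weight, the user draws each $a_\tau$ uniformly and defines $b_\tau$ by
$$
a_j+b_j=x_j,\qquad a_{(\sigma,\tau)}+b_{(\sigma,\tau)}=a_\sigma b_\tau. \tag{1}
$$
Server 1 receives all the $a_\tau$ and Server 2 all the $b_\tau$. We call these *shares*. A share has the weight of its label.

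**Proposition 1.** *Every share of one server can be written as $\lambda x_j+\mu$ for some $j$, where $\lambda$ and $\mu$ are polynomials in the shares of the other server.*

*Proof.* We have $b_j=x_j-a_j$. If $b_\tau=\lambda x_j+\mu$, then (1) gives
$$
b_{(\sigma,\tau)}=(a_\sigma\lambda)x_j+(a_\sigma\mu-a_{(\sigma,\tau)}).
$$
The claim for the shares of Server 2 follows by induction. For Server 1, use $a_{(\sigma,\tau)}=b_\tau a_\sigma-b_{(\sigma,\tau)}$ in the same way. ∎

**Proposition 2.** *Every monomial of degree at most $d$ in $x$ is a sum of at most $4^d$ products of shares, in each of which one of the two servers owns at most $k$ factors.*

*Proof.* Substituting $x_j=a_j+b_j$ gives at most $2^d$ products, each of total weight at most $d$.

Suppose that in some product both servers own at least $k+1$ factors. Form $k+1$ disjoint pairs of factors, each pair having one factor from each server. Their total weight is less than $(r+1)(k+1)$, so some pair $a_\sigma b_\tau$ has weight at most $r$. Replace it by $a_{(\sigma,\tau)}+b_{(\sigma,\tau)}$.

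This gives two products with the same total weight and one factor fewer. The process therefore stops after at most $d$ steps along each branch. ∎

**Theorem 1.** *Let $d<(r+1)(k+1)$. Every $f$ of degree at most $d$ has a one-round scheme with two servers that satisfies (S1) and has the costs in Table II. The user's algorithm does not depend on $f$.*

| Operation | Time complexity |
|---|---|
| User encoding and upload | $\mathcal O((4m)^r)$ |
| Download and user decoding | $\mathcal O((m+1)^k)$ |
| Each server, besides communication | $2^{\mathcal O(d)}$ per monomial of $f$ |

*Table II: Costs of product sharing. The implied constants are absolute.*

*Proof.*

1. **Server computation.** Apply Proposition 2 to each monomial of $f$, using a fixed public rule. Assign a product to Server 1 if Server 2 owns at most $k$ of its factors, and to Server 2 otherwise. In each of its products, Server $i$ replaces the unknown factors by the expressions $\lambda X_j+\mu$ of Proposition 1, where the $X_j$ are indeterminates. It sums the results with the coefficients of $f$. This gives a polynomial $F_i(X)$ of degree at most $k$, and $F_1(x)+F_2(x)=f(x)$. Expanding one product takes $2^{\mathcal O(d)}$ operations.

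2. **User encoding and decoding.** Encoding takes a constant number of steps per label. Each server returns at most $(m+1)^k$ coefficients. The user evaluates $F_1+F_2$ at $x$ with a constant number of steps per coefficient.

3. **Privacy.** Work over any finite algebra $A$. The query of Server 1 is uniform. For fixed $x$, the equations (1) determine the $b_\tau$ from the $a_\tau$, and also the $a_\tau$ from the $b_\tau$, in order of weight. The two queries are thus related by a bijection, so the query of Server 2 is uniform too. ∎

As a special case, take $m=d^2$ variables in $d$ blocks of size $d$. Store $M=d^d$ records as the coefficients of the monomials that have one variable from each block. Evaluating at a suitable 0/1 vector retrieves any record. With $r=k=\lfloor\sqrt d\rfloor$, this recovers the bound of [9] over any finite field, without matching vectors.

## IV. Lower Bounds for Arithmetic Schemes

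We run the given scheme over a graded ring with nilpotent elements. The input is introduced one block at a time, and each block is hidden from a chosen coalition. If the coalitions are chosen well, no server can build a term of high degree from terms of low degree. The output must then come from terms of middle degree, and a small scheme has few of these.

Fix a secure scheme of size $s$ that computes $f$, and fix coalitions $C_1,\dots,C_d$.

### A. Moving the Input Without Changing a View

**Proposition 3.** *There is a point $z_0\in\mathbb F^{m+\ell}$ with the following property. Let $A$ be a finite local $\mathbb F$-algebra with residue field $\mathbb F$, and let $z\in A^{m+\ell}$ reduce to $z_0$. Then for every $C\in\{C_1,\dots,C_d\}$ and $j\in[m]$ there is $\eta\in A^\ell$ with*
$$
\frac{\partial V_C}{\partial x_j}(z)+\frac{\partial V_C}{\partial\rho}(z)\,\eta=0. \tag{2}
$$

*Proof.* Suppose that (S1) holds, and take any $z_0$. Write $z=(x,\rho)$, and let $e_j$ be the $j$-th unit vector. Run the scheme over $A[\epsilon]/(\epsilon^2)$ with randomness $\rho'+\epsilon\eta$. Consider the event that the coefficient of $\epsilon$ in $V_C$ is zero.

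On input $x+\epsilon e_j$, this event is the linear system (2) in $\eta$ at the point $(x,\rho')$. On input $x$, it is the associated homogeneous system. For each $\rho'$, the homogeneous system has at least one solution, and the first system has either the same number of solutions or none. By (S1) the two totals over all $\rho'$ agree. Hence (2) is solvable for every $\rho'$, and in particular for $\rho'=\rho$.

Now suppose that (S2) holds. We use two standard facts [19]. Let $v_0,\dots,v_u$ be polynomials of degree at most $D$ over a field of characteristic greater than $D^{u+1}$. They are algebraically independent if and only if their Jacobian has rank $u+1$. If they are dependent, they satisfy a nonzero polynomial relation of degree at most $D^u$.

Let $u$ be the rank of $\partial V_C/\partial\rho$ over $\mathbb F(z)$, so that $u\le\ell<s$. We claim that $\partial V_C/\partial z$ also has rank $u$. Otherwise the view contains algebraically independent wires $v=(v_0,\dots,v_u)$. The polynomials $v(0,\rho)$ have Jacobian rank at most $u$, so $Q(v(0,\rho))=0$ for some nonzero $Q$ of degree at most $D^u$. But $Q(v(x,\rho))$ is a nonzero polynomial of degree at most $D^s$. By the Schwartz–Zippel lemma and averaging, there is an input $x$ on which it vanishes with probability at most $D^s/q<1/2$. On input $0$ it always vanishes. This contradicts (S2) and proves the claim.

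Let $\Delta_C$ be a nonzero $u\times u$ minor of $\partial V_C/\partial\rho$, with $\Delta_C=1$ if $u=0$. By the claim and Cramer's rule, (2) has a solution over $\mathbb F[z,1/\Delta_C]$. The product $\prod_b\Delta_{C_b}$ has degree at most $dsD\le D^{s+1}<q$, so it is nonzero at some point $z_0$. If $z$ reduces to $z_0$, each $\Delta_{C_b}(z)$ is a unit of $A$, and the solution can be evaluated at $z$. ∎

Assume $m\ge d$ and put $n=\lfloor m/d\rfloor$. Choose disjoint blocks $B_1,\dots,B_d\subseteq[m]$ of size $n$. Let
$$
R=\mathbb F[t_j: j\in B_1\cup\dots\cup B_d]\,/\,(t_jt_{j'}: j,j'\text{ in the same block}),
$$
where $j=j'$ is allowed. Set $t_j=0$ for indices outside the blocks.

For $S\subseteq[d]$, let $R_S$ be the span of the monomials that have one variable from each block in $S$ and no others. Then $R=\bigoplus_SR_S$ and $\dim R_S=n^{|S|}$. The product $R_SR_{S'}$ lies in $R_{S\cup S'}$, and it is zero unless $S$ and $S'$ are disjoint. We write $y_S$ for the component of $y\in R$ in $R_S$.

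Let $\bar f=f(t)_{[d]}$. Since $\deg f\le d$, we have $f(x_0+t)_{[d]}=\bar f$ for every $x_0\in\mathbb F^m$.

**Proposition 4.** *There is a run of the scheme over $R$, on an input $x_0+t$ with $x_0\in\mathbb F^m$, such that every wire $w$ known to Server $i$ satisfies*
$$
w_S=0\quad\text{whenever } S\neq\emptyset \text{ and } i\in C_{\max S}. \tag{3}
$$

*Proof.* We construct points $z^{(b)}$ over the subring generated by the first $b$ blocks, starting from $z^{(0)}=z_0$. For each $j\in B_b$, let $\eta_j$ solve (2) for the coalition $C_b$ at the point $z^{(b-1)}$. Put
$$
z^{(b)}=z^{(b-1)}+\sum_{j\in B_b}t_j\,(e_j,\eta_j).
$$
Products of two variables from $B_b$ vanish, so the first-order Taylor expansion is exact. It gives $V_{C_b}(z^{(b)})=V_{C_b}(z^{(b-1)})$.

Run the scheme at $z^{(d)}$. Setting the variables of the blocks after $b$ to zero maps $z^{(d)}$ to $z^{(b)}$. Therefore
$$
\sum_{S:\,\max S=b}w_S=w(z^{(b)})-w(z^{(b-1)}).
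$$
If $w$ is known to a member of $C_b$, the right side is zero, and hence so is each component on the left. ∎

### B. Decomposing the Polynomial

Let $K\ge2$. We say that $C_1,\dots,C_d$ is *$K$-blocking* if for every server $i$ there is a final segment $U=\{b,b+1,\dots,d\}$ with
$$
|U|\ \ge\ K+(K-1)\,\bigl|\{b'\in U: i\notin C_{b'}\}\bigr|. \tag{4}
$$

From now on, wires take their values in the run of Proposition 4. The *low part* of a wire is $w^{<}=\sum_{|S|<K}w_S$. For each wire $w$ and each $S$ with $|S|\ge K$, define $E_{w,S}\in R_S$ by
$$
E_{w,S}=\begin{cases}
w_S & \text{if } |S|\le d-K,\\
g(w_1^<,\dots,w_u^<)_S & \text{if } |S|>d-K \text{ and } w=g(w_1,\dots,w_u)\text{ is a gate of the user},\\
0&\text{otherwise.}
\end{cases}
$$

**Proposition 5.** *Suppose that the coalitions are $K$-blocking and $d\ge3K-2$. Then there are elements $H_{w,S}\in R_{[d]\setminus S}$ with*
$$
\bar f=\sum_w\ \sum_{|S|\ge K}E_{w,S}H_{w,S}. \tag{5}
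$$

*Proof.* Let $I$ be the ideal generated by all the $E_{w,S}$. Its generators are homogeneous, so it contains every component of each of its elements. We claim that every gate $w=g(w_1,\dots,w_u)$ satisfies
$$
\delta:=g(w_1^<,\dots,w_u^<)-w^<\in I. \tag{6}
$$

First consider the components with $|S|\le d-K$. Let $J$ be the ideal $\bigoplus_{|S|>d-K}R_S$. Every wire is congruent to its low part modulo $I+J$. Hence $\delta\in I+J$, and so $\delta_S\in I$ for these $S$.

Now let $|S|>d-K$. Then $|S|\ge K$, so $\delta_S=g(w_1^<,\dots,w_u^<)_S$. For a gate of the user, this is the generator $E_{w,S}$.

For a gate of Server $i$, we show that it is zero. The element $g(w_1^<,\dots,w_u^<)$ is a linear combination of products of low components of wires known to Server $i$. In a nonzero product, the nonempty index sets are disjoint and have size at most $K-1$. By (3), the maximum $b'$ of each of them satisfies $i\notin C_{b'}$. Take $U$ as in (4). Any set that meets $U$ has its maximum in $U$, and disjoint sets have different maxima. So the sets cover at most $(K-1)\,|\{b'\in U:i\notin C_{b'}\}|$ elements of $U$. By (4) they miss at least $K$ indices, and the product has degree at most $d-K$. This proves (6).

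By (6) and induction on the wires, the low parts form a run of the scheme over $R/I$. Its input is still $x_0+t$, because $K\ge2$. Correctness is a polynomial identity, so
$$
f(x_0+t)\equiv w_{\rm out}^<\pmod I .
$$
Taking the component in $R_{[d]}$ gives $\bar f\in I$. Expressing $\bar f$ in the generators and taking that component again gives (5). ∎

### C. Counting

We say that a statement holds for *almost all* $f$ if it fails for at most a fraction $q^{-n^d/2}$ of the polynomials of degree at most $d$, where $n=\lfloor m/d\rfloor$. In the communication model, the part of the scheme that is independent of $f$ is fixed first.

**Theorem 2.** *Let $K\ge2$, $d\ge3K-2$ and $m\ge d^2$. Suppose that there is a $K$-blocking sequence of $d$ coalitions. Then, in either model and for almost all $f$, every secure arithmetic scheme computing $f$ has size greater than*
$$
\frac14\Bigl(\frac{m}{2d^2}\Bigr)^K .
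$$

*Proof.* Let $s$ be the integer part of this bound, and suppose that $f$ has a secure scheme of size at most $s$. Record the components $w_S$ with $|S|\le d-K$ and the elements $H_{w,S}$ with $|S|\ge K$. Pad with zeros if there are fewer than $s$ wires.

This record determines $\bar f$ through (5), once we know the $E_{w,S}$ with $|S|>d-K$. In the computation model these vanish, since a product of two low parts has degree at most $2K-2\le d-K$. In the communication model the user's gates are fixed, so they can be computed from the recorded low parts.

The record consists of $2sL$ field elements, where
$$
L=\sum_{j=K}^{d}\binom dj n^{d-j}\le n^d\sum_{j\ge K}\frac{(d/n)^j}{j!}\le n^d\Bigl(\frac dn\Bigr)^K .
$$
Here we used $n\ge d$ and $K\ge2$. Since $n\ge m/(2d)$, we have $s\le\frac14(n/d)^K$, and so $2sL\le n^d/2$. Thus $\bar f$ lies in a fixed set of at most $q^{n^d/2}$ elements. For uniformly random $f$, the element $\bar f$ is uniform on a set of $q^{n^d}$ elements. ∎

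## V. Choosing the Parameters

The lower bounds in this section hold in both models.

### A. Two Servers

We first construct blocking sequences for any $N$ and $T$.

**Proposition 6.** *Let $G=\lceil N/T\rceil$, $K\ge2$ and $d\ge K^G$. Then $d\ge 3K-2$, and there is a $K$-blocking sequence of $d$ coalitions.*

*Proof.* Since $G\ge2$, we have $d\ge K^2\ge3K-2$.

Partition the servers into $G$ coalitions. Put $u_0=0$ and $u_g=K+(K-1)u_{g-1}$. This sequence is increasing, and $u_g\le K^g$ by induction. Counting positions from the end, place the $g$-th coalition at positions $u_{g-1}+1,\dots,u_g$. Fill any remaining positions arbitrarily.

For a server in the $g$-th coalition, let $U$ be the last $u_g$ indices. The server is absent from exactly $u_{g-1}$ of their coalitions, so (4) holds with equality. ∎

**Theorem 3.** *Let $N=2$, $T=1$, $K=\lfloor\sqrt d\rfloor$ and $m\ge d^2$.*

1. *Every $f$ of degree at most $d$ has a one-round arithmetic scheme satisfying (S1) with user time and size $\mathcal O((4m)^K)$.*
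2. *For almost all $f$, every secure arithmetic scheme has size greater than $\frac14(m/2d^2)^K$.*

*Hence, for fixed $d$, the optimal worst-case size is $\Theta(m^{\lfloor\sqrt d\rfloor})$, uniformly in $q$. The same holds for the user's time when the servers are deterministic and talk only to the user.*

*Proof.* For the first part, apply Theorem 1 with $r=k=K$, which is allowed because $d<(K+1)^2$. For the second, use $s\ge m$ if $K=1$. If $K\ge2$, combine Theorem 2 with Proposition 6 for $G=2$. ∎

Without servers there are at most $s(q+3s^2)^s$ programs of size $s$. So, for fixed $d$, most polynomials need $\Omega(m^d/\log m)$ local operations. The user's saving in Theorem 3 is therefore unconditional for every $d\ge2$. By Table II, each server spends only a constant factor more than direct evaluation of a dense polynomial.

### B. More Servers

**Corollary 1.** *Let $K=\lfloor d^{1/\lceil N/T\rceil}\rfloor$ and $m\ge d^2$. For almost all $f$, every secure arithmetic scheme has size greater than $\frac14(m/2d^2)^K$.*

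*Proof.* This is trivial for $K=1$. Otherwise apply Theorem 2 and Proposition 6. ∎

So for any fixed number of servers, the exponent of arithmetic schemes grows as a power of $d$. Next we locate the exact point where linear time ends.

**Corollary 2.** *Fix $N$, $T$ and $d\ge4$, and let $q>N$. If $dT<2N$, every $f$ has a secure arithmetic scheme with user time $\mathcal O(m)$. If $dT\ge2N$, then for almost all $f$ every secure arithmetic scheme has size $\Omega(m^2)$.*

*Proof.* The first statement is the scheme of [5]. The user picks a random curve $\gamma$ of degree at most $T$ with $\gamma(0)=x$. Server $i$ receives $\gamma(\alpha_i)$, for distinct nonzero $\alpha_i$, and returns the value and gradient of $f$ there. This gives $f\circ\gamma$ and its derivative at $N$ points, which determine a polynomial of degree less than $2N$.

For the second, repeat the list $1,\dots,N$ cyclically and cut its first $dT$ entries into $d$ coalitions of size $T$. Every server lies in at least two of them. Thus (4) holds with $K=2$ and $U=[d]$, and Theorem 2 applies. ∎

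Additional servers also lower the upper bound.

**Corollary 3.** *Let $T=1$, $N=2^h$ and $d<(r+1)^{h+1}$. Every $f$ has a one-round scheme satisfying (S1) with user time $\mathcal O(Nh(4m)^r)$. In particular, for fixed $\varepsilon>0$ and large $d$, at most $d^\varepsilon$ servers give user time polynomial in $m$ and $d$.*

*Proof.* Split the servers into two halves. Let all members of half $i$ play Server $i$ of Theorem 1, with $k=(r+1)^h-1$. They all know $F_i$, which has degree less than $(r+1)^h$. Instead of sending it, they evaluate it at $x$ recursively, with fresh randomness from the user. A single server is finally left with a polynomial of degree at most $r$, which it sends.

The queries do not depend on the polynomials, so they can all be sent at once. Each server sees $h$ independent uniform queries. For the last statement, take a constant $r\ge 2^{1/\varepsilon}$ and $h=\lfloor\log_{r+1}d\rfloor$. ∎

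### C. Colluding Servers

Private oracle querying needs only one server outside the coalition. Product sharing keeps this property, with an exponent that is still sublinear in $d$.

**Theorem 4.** *Let $P=T+1$, $h=\lceil\log_2P\rceil$ and $\theta=\lceil(Td)^{1/(h+1)}\rceil$. Every $f$ has a one-round scheme with $P$ servers that satisfies (S1) and has user time $\mathcal O(P(8Pm)^{\theta^h})$. For fixed $T$, the exponent is $\mathcal O(d^{1-1/(h+1)})$.*

*Proof.* Put $r=\theta^h$.

1. **User encoding.** The user splits each $x_j$ uniformly into $P$ additive shares of weight one, one for each server. Then it goes through the pairs of shares $y,y'$ with different owners and total weight at most $r$, in order of total weight. It splits $yy'$ uniformly into two additive shares of that total weight, one for each of the two owners. Shares are named by binary trees as before, so at most $(4Pm)^u$ have weight $u$. Summing over the $2^{u-1}$ compositions of each $u\le r$, there are at most $(8Pm)^r$ products of shares of total weight at most $r$.

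2. **Privacy.** Consider the coalition that omits Server $i$. Its initial shares are uniform. A splitting that involves Server $i$ shows it one fresh uniform element. Any other splitting shows it a uniform pair with sum $yy'$, where it already knows $y$ and $y'$. So the distribution of each new item, given the earlier ones, is independent of $x$. This holds over any finite algebra.

3. **Eliminating one of two servers.** Take a product of shares owned by two servers. Suppose that its total weight is at most $d$ and that each factor has weight at most $\theta^{l-1}$, where $1\le l\le h$. Let $\kappa=\lfloor d/\theta^l\rfloor$. Since $d<\theta^l(\kappa+1)$, we can merge pairs of weight at most $\theta^l$, as in Proposition 2, until one server owns at most $\kappa$ factors. Call it the loser of that term, and the other server the winner.

   A factor of the loser that was created by these merges equals $yy'-y''$. Here $y$ is an earlier factor of the loser, and $y',y''$ belong to the winner. Substitute this repeatedly and expand. Each factor of the loser then either disappears or becomes one of its original factors. In every resulting term the total weight is unchanged, all factors have weight at most $\theta^l$, and the loser owns total weight at most $\kappa\theta^{l-1}\le d/\theta$.

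4. **Server computation and decoding.** Expand $f$ in the initial shares, and run a knockout tournament on each term. In round $l=1,\dots,h$, pair the remaining servers and apply step 3 to the factors of each pair. An unpaired server advances, and the factors of earlier losers are left alone. After $h$ rounds each term has one winner. The other servers own total weight at most $Td/\theta\le r$. Therefore
$$
f(x)=\sum_{i=1}^P\sum_\mu c_{i,\mu}\,\mu, \tag{7}
$$
where $\mu$ runs over the products of shares of total weight at most $r$, and Server $i$ can compute $c_{i,\mu}$. The servers send these coefficients. The user knows every share and evaluates (7) in the stated time. ∎

The purpose of private oracle querying in [1] was its download rate $(N-T)/N$. With an honest majority, the rate $(N-2T)/N$ is available at a sublinear exponent. The proof uses the share conversion of [20].

**Corollary 4.** *Fix $N>2T$, and let $q\ge2N$ and $h=\lceil\log_2\binom NT\rceil$. There is a one-round scheme satisfying (S1) that evaluates any $N-2T$ polynomials of degree at most $d$ at $x$ and downloads one symbol from each server. The user's time is $m^{\mathcal O(d^{1-1/(h+1)})}$ for $m\ge2$.*

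*Proof.* Apply Theorem 4 to $\binom NT$ virtual servers, indexed by the $T$-sets $C$, with privacy against all but one of them. Send the query of $C$ to every real server outside $C$. The coalition $C$ misses this query, so privacy holds. By (7), each polynomial $f_l$ satisfies
$$
f_l(x)=\sum_{C,\mu}c_{l,C,\mu}\,\mu,
$$
where every server outside $C$ knows $c_{l,C,\mu}$.

Choose distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{N-2T}\in\mathbb F$. For each $l$ and $\mu$, the user picks a uniform polynomial $p_{l,\mu}$ of degree less than $N-T$ that equals $\mu$ at $\beta_l$ and zero at the other $\beta$'s. It sends $p_{l,\mu}(\alpha_i)$ to Server $i$. Any $T$ of these values are uniform and independent of the earlier queries.

The polynomial
$$
W(Z)=\sum_{l,C,\mu}c_{l,C,\mu}\,p_{l,\mu}(Z)\prod_{i\in C}\frac{Z-\alpha_i}{\beta_l-\alpha_i}
$$
has degree less than $N$. Server $i$ can compute $W(\alpha_i)$, because the terms with $i\in C$ vanish there. From these $N$ values the user recovers $W(\beta_l)=f_l(x)$ for every $l$. ∎

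For three or more servers, our bounds do not meet for large $d$. With $T=1$, Corollaries 1 and 3 place the exponent between $\lfloor d^{1/N}\rfloor$ and $\lfloor d^{1/(1+\lfloor\log_2N\rfloor)}\rfloor$. We leave its exact value open.

## References

[1] R. G. L. D'Oliveira, S. El Rouayheb, D. Heinlein, and D. Karpuk, "Notes on communication and computation in secure distributed matrix multiplication," arXiv:2001.05568, 2020.

[2] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," in *IEEE GLOBECOM*, 2018.

[3] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *AISTATS*, 2019.

[4] Z. Jia and S. A. Jafar, "On the capacity of secure distributed batch matrix multiplication," arXiv:1908.06957, 2019.

[5] D. Woodruff and S. Yekhanin, "A geometric approach to information-theoretic private information retrieval," *SIAM Journal on Computing*, vol. 37, no. 4, 2007.

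[6] D. Beaver and J. Feigenbaum, "Hiding instances in multioracle queries," in *STACS*, 1990.

[7] A. Beimel, Y. Ishai, and E. Kushilevitz, "General constructions for information-theoretic private information retrieval," *Journal of Computer and System Sciences*, vol. 71, no. 2, 2005.

[8] D. Beaver, "Efficient multiparty protocols using circuit randomization," in *CRYPTO*, 1991.

[9] Z. Dvir and S. Gopi, "2-server PIR with subpolynomial communication," *Journal of the ACM*, vol. 63, no. 4, 2016.

[10] F. Ghasemi, S. Kopparty, and M. Sudan, "Improved PIR schemes using matching vectors and derivatives," arXiv:2411.11611, 2024.

[11] A. Gupte and S. Ragavan, "Exponentially fewer-server PIR from sparser $S$-decoding polynomials," arXiv:2607.22033, 2026.

[12] "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483, 2026.

[13] R. Cramer, S. Fehr, Y. Ishai, and E. Kushilevitz, "Efficient multi-party computation over rings," in *EUROCRYPT*, 2003.

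[14] B. Applebaum, J. Avron, and C. Brzuska, "Arithmetic cryptography," *Journal of the ACM*, vol. 64, no. 2, 2017.

[15] O. Barkol, Y. Ishai, and E. Weinreb, "On $d$-multiplicative secret sharing," *Journal of Cryptology*, vol. 23, no. 4, 2010.

[16] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," in *ITCS*, 2022.

[17] I. Damgård, J. B. Nielsen, A. Polychroniadou, and M. Raskin, "On the communication required for unconditionally secure multiplication," in *CRYPTO*, 2016.

[18] F. Gesmundo, P. Ghosal, C. Ikenmeyer, and V. Lysikov, "Degree-restricted strength decompositions and algebraic branching programs," arXiv:2205.02149, 2022.

[19] M. Beecken, J. Mittmann, and N. Saxena, "Algebraic independence and blackbox identity testing," *Information and Computation*, vol. 222, 2013.

[20] R. Cramer, I. Damgård, and Y. Ishai, "Share conversion, pseudorandom secret-sharing and applications to secure computation," in *TCC*, 2005.
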